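# Transition rates of a finite birth-death chain: a short proof of uniqueness from extinction times and maximal sites

Claude

*Autonomous unpublished manuscript*

**Keywords:** birth-death chain, extinction times, identifiability, jump chain, protein folding kinetics

## Abstract

Consider a birth-death chain on $\{0,1,\ldots,N\}$ with positive rates, started at 1 and stopped at 0. For each $n$, suppose that two numbers are known exactly: the probability that a trajectory never exceeds site $n$, and the mean extinction time of such trajectories. Zhou and Fok proved that these data determine every transition rate, and that the $2\times2$ systems in their reconstruction algorithm are invertible. We give a shorter proof of both statements. Once the rates below site $n$ are fixed, the first number increases strictly with the probability of stepping down from $n$. Once that probability is also fixed, the second number increases strictly with the mean holding time at $n$. This gives uniqueness, and invertibility then follows without evaluating the determinants of the systems.

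## 1. Introduction

In a force-clamp experiment, a protein with several domains can be seen to unfold in discrete steps [2]. Zhou and Fok [1] model the number of unfolded domains by a birth-death chain and ask how its rates can be recovered from a recording. They keep two quantities from each excursion away from the folded state: its duration, called the extinction time, and the highest site it reaches. Their main theorem [1, theorem 1] concerns a finite chain with positive rates and exact statistics. It says that the distribution of the highest site, together with the conditional mean extinction times, determines the rates. It also says that their algorithm never meets a singular linear system on such data.

This paper proves that theorem by a comparison argument. The two rates at a site encode which way the walker tends to leave and how long it tends to wait. A trajectory confined to sites at most $n$ can leave $n$ only downwards, so a larger probability of that step makes confinement more likely. A longer wait at $n$ leaves the probability of confinement unchanged, but makes confined trajectories last longer on average. The two unknowns at site $n$ can therefore be identified one after the other.

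### 1.1. Inference from passage times: earlier work

The closest work is [1], which contains the only earlier proof of the theorem that we know. It derives recurrences for the coefficients of two characteristic polynomials and uses them to evaluate the determinant of each $2\times2$ system. An induction then shows that a factor of this determinant does not vanish. Site 2 is treated separately. We reverse the logic, proving uniqueness first and deducing invertibility from it. The only part of their argument that we retain is the use of Laplace transforms and Cramer's rule to interpret the systems. We prove that part in lemma 2, and uniqueness does not depend on it.

Related inverse problems use other data. Bal and Chou [3] study the reconstruction of diffusions from exit time distributions. De la Peña, Gzyl and McDonald [4] recover the transition probabilities of a chain from joint laws of hitting times and places. Newton and Vega Coso [5] identify a diffusion from exit probabilities under resetting and treat a birth-death analogue.

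The ingredients of our proof are classical. The description of a Markov process by its jump chain and holding times is textbook material [6]. Flajolet and Guillemin [7] develop the representation of birth-death quantities as sums over weighted lattice paths. It is also familiar that exit probabilities reveal the spatial bias of a process regardless of its speed: see [8] for the law of the maximum of a diffusion excursion and [9] for an application to folding. Our contribution is to apply these ideas to the theorem of [1].

## 2. Governing equations for the chain and its data

A walker starts at site 1. From site $k\geq1$ it jumps to $k+1$ at rate $\lambda_k$ and to $k-1$ at rate $\mu_k$. We assume throughout that

$$
\mu_1,\ldots,\mu_N>0,\qquad \lambda_1,\ldots,\lambda_{N-1}>0,\qquad \lambda_N=0. \tag{2.1}
$$

This is the setting of [1], where positivity is implicit. Let $\tau$ be the time of arrival at 0, and let $B_n$ be the event that the walker reaches 0 without visiting $n+1$. The data are

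$$
\Pi^{(n)}=\mathbb P[B_n],\qquad M^{(n)}=\mathbb E[\tau\mid B_n],\qquad 1\le n\le N. \tag{2.2}
$$

To compute the $n$th pair we may stop the walker when it reaches 0 or $n+1$. This *$n$-site subproblem* involves only the rates at sites $1,\ldots,n$. We call rates for the subproblem *admissible* if $\lambda_n\ge0$ and all the others are positive. Equation (2.2) defines $\Pi^{(n)}$ and $M^{(n)}$ for any admissible rates.

### 2.1. Extinction times and routes

Set

$$
\sigma_k=\lambda_k+\mu_k,\qquad q_k=\frac{\mu_k}{\sigma_k},\qquad t_k=\frac1{\sigma_k}.
$$

The pair $(q_k,t_k)$ determines the rates, since $\mu_k=q_k/t_k$ and $\lambda_k=(1-q_k)/t_k$.

We use the standard construction of the process [6, section 2.6]. The successive sites form a Markov chain that steps down from $k$ with probability $q_k$ and up with probability $1-q_k$. Given this sequence, the holding times are independent and exponential, with mean $t_k$ for each visit to $k$.

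From any site of the subproblem, the walker goes straight down to 0 with probability at least $q_1\cdots q_n>0$. The number of steps before stopping therefore has a geometric tail. In particular, $\Pi^{(n)}>0$ and $M^{(n)}<\infty$.

A *route* is a nearest-neighbour sequence $\gamma=(k_0,\ldots,k_m)$ that starts at 1 and ends at its first visit to 0. Let $\Gamma_n$ be the set of routes that do not exceed $n$. The probability $w(\gamma)$ of a route is the product of its step probabilities, and its mean duration is $d(\gamma)=t_{k_0}+\cdots+t_{k_{m-1}}$. Conditioning on the route gives

$$
\Pi^{(n)}=\sum_{\gamma\in\Gamma_n}w(\gamma),\qquad
\Pi^{(n)}M^{(n)}=\sum_{\gamma\in\Gamma_n}w(\gamma)\,d(\gamma). \tag{2.3}
$$

## 3. Reconstruction of the transition rates

### 3.1. Inference of $\mu_n$ and $\lambda_n$ by comparing routes

**Lemma 1.** (Comparison.) *Let $n\ge1$. Suppose that two admissible sets of rates for the $n$-site subproblem agree below site $n$ and give the same $\Pi^{(n)}$ and $M^{(n)}$. Then they agree at site $n$.*

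**Proof.** Mark the second set with primes. No route in $\Gamma_n$ steps up from $n$. Hence $w(\gamma)=c(\gamma)q_n^{\,j(\gamma)}$, where $j(\gamma)$ counts the visits to $n$ and $c(\gamma)>0$ is the same for both sets. At least one route has $j(\gamma)>0$, namely the one that goes straight up to $n$ and straight down.

The first sum in (2.3) is therefore strictly increasing in $q_n$. It follows that $q_n=q_n'$, and so $w=w'$. Subtracting the two versions of the second sum gives

$$
0=(t_n-t_n')\sum_{\gamma\in\Gamma_n}w(\gamma)\,j(\gamma).
$$

The last sum is positive, so $t_n=t_n'$. $\square$

This lemma already gives uniqueness, by induction on $n$. It remains to treat the matrices of [1].

### 3.2. Inference of $\mu_n$ and $\lambda_n$ from a linear system

We first describe the algorithm of [1]. At site 1 it uses $q_1=\Pi^{(1)}$ and $t_1=M^{(1)}$. For the later sites, let

$$
A^{(n)}=\begin{bmatrix}
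-\sigma_1&\mu_2&&\\
\lambda_1&-\sigma_2&\ddots&\\
&\ddots&\ddots&\mu_n\\
&&\lambda_{n-1}&-\sigma_n
\end{bmatrix}.
$$

Let $\xi^{(n)}(s)=\det(sI-A^{(n)})$. Let $\eta^{(n)}(s)$ be the same determinant with the first row and column deleted, with $\eta^{(1)}=1$. In the indexing of [1],

$$
\xi^{(n)}(s)=\xi_1^{(n)}+\xi_2^{(n)}s+\cdots,\qquad
\eta^{(n)}(s)=\eta_2^{(n)}+\eta_3^{(n)}s+\cdots.
$$

Fix $n\ge2$, the true rates below $n$, and the exact data $\Pi=\Pi^{(n)}$, $M=M^{(n)}$. Put $r=\Pi/\mu_1>0$ and regard the rates at $n$ as unknown. The algorithm solves [1, equations (3.40), (3.41)]

$$
r\xi_1^{(n)}-\eta_2^{(n)}=0,\qquad
r\big(\xi_2^{(n)}-M\xi_1^{(n)}\big)-\eta_3^{(n)}=0. \tag{3.1}
$$

The unknowns occur only in the last column of $A^{(n)}$, and a determinant is linear in each column. Thus (3.1) is a system of two linear equations in two unknowns.

The matrices in the theorem of [1] are the coefficient matrices of this system. We display them to fix the statement; the proof does not use their entries. For $n=2$, with unknowns $(\lambda_2,\mu_2)$ and the second equation divided by $r$, the matrix is

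$$
F^{(2)}=\begin{bmatrix}
\sigma_1r-1&\Pi-1\\
1-M\sigma_1&1-M\mu_1
\end{bmatrix}.
$$

For $n\ge3$, with unknowns $(\sigma_n,\mu_n)$, expansion along the last column gives the matrix $V_1^{(n)}V_2^{(n)}$, where

$$
V_1^{(n)}=\begin{bmatrix}r&0&-1&0\\-rM&r&0&-1\end{bmatrix},\qquad
V_2^{(n)}=\begin{bmatrix}
\xi_1^{(n-1)}&-\lambda_{n-1}\xi_1^{(n-2)}\\
\xi_2^{(n-1)}&-\lambda_{n-1}\xi_2^{(n-2)}\\
\eta_2^{(n-1)}&-\lambda_{n-1}\eta_2^{(n-2)}\\
\eta_3^{(n-1)}&-\lambda_{n-1}\eta_3^{(n-2)}
\end{bmatrix}.
$$

**Lemma 2.** (Meaning of the system.) *Trial rates $\lambda_n\ge0$, $\mu_n>0$ solve (3.1) if and only if the $n$-site subproblem with these rates has data $(\Pi,M)$.*

**Proof.** Let $(\Pi',M')$ be the data of the trial subproblem. For $s\ge0$, let $u_k(s)$ be the expectation of $e^{-s\tau}\mathbf 1_{B_n}$ in that subproblem when the walker starts at $k$. Conditioning on the first jump gives

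$$
(s+\sigma_k)u_k=\lambda_ku_{k+1}+\mu_ku_{k-1}\quad(1\le k\le n),\qquad u_0=1,\quad u_{n+1}=0.
$$

Equivalently, $(sI-A^{(n)})^Tu=(\mu_1,0,\ldots,0)^T$, so Cramer's rule gives $\xi^{(n)}(s)u_1(s)=\mu_1\eta^{(n)}(s)$. Since $M'$ is finite, $u_1(s)=\Pi'(1-M's)+o(s)$ as $s\downarrow0$. Therefore

$$
r(1-Ms)\,\xi^{(n)}(s)-\eta^{(n)}(s)
=\frac{\xi^{(n)}(s)}{\mu_1}\Big[(\Pi-\Pi')-(\Pi M-\Pi'M')s+o(s)\Big]. \tag{3.2}
$$

Moreover, $\xi^{(n)}(0)\neq0$. Indeed, $-(A^{(n)})^T=\operatorname{diag}(\sigma_k)(I-J)$, where $J$ is the matrix of step probabilities within $\{1,\ldots,n\}$, and $J^m\to0$ by the geometric tail in section 2.1.

Equations (3.1) say that the left side of (3.2) is $o(s)$. This holds exactly when $\Pi'=\Pi$ and $M'=M$. $\square$

**Theorem 1.** (Zhou and Fok.) *Let $\{\Pi^{(n)},M^{(n)}\}_{n=1}^N$ be the exact data of a birth-death chain satisfying (2.1). These data uniquely determine the rates $(\lambda_n,\mu_n)$, $1\le n\le N$. Moreover, $F^{(2)}$ is invertible when $N\ge2$, and $V_1^{(n)}V_2^{(n)}$ is invertible for $3\le n\le N$.*

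**Proof.** Uniqueness follows by applying lemma 1 at sites $1,2,\ldots,N$ in turn.

Let $2\le n\le N$. By lemma 2, the true pair $(\lambda_n,\mu_n)$ solves (3.1). If the coefficient matrix were singular, there would be a line of solutions $(\lambda_n+\varepsilon a,\ \mu_n+\varepsilon b)$ with $(a,b)\ne(0,0)$. Reversing its direction if necessary, take $a\ge0$. For small $\varepsilon>0$ these rates are admissible for the subproblem, even when $n=N$ and $\lambda_n=0$. By lemma 2 they give the same data as the true rates, contradicting lemma 1. $\square$

The length of the chain need not be known in advance, since $N$ is the first $n$ for which $\Pi^{(n)}=1$.

### 3.3. Propagation of errors

The proof of the main theorem is now complete. We also recover the error bound [1, theorem 2]. As in [1] we use the mean value theorem, but we replace the expansion in matrix products by the usual discrete Gronwall induction.

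Write $\nu_n=(\lambda_n,\mu_n)$ and $D_n=(\Pi^{(n)},M^{(n)})$, and write step $n$ of the algorithm as

$$
\nu_n=f^{(n)}(\nu_1,\ldots,\nu_{n-1},D_1,\ldots,D_n).
$$

By theorem 1 and the explicit formula at site 1, each $f^{(n)}$ is a rational map that is smooth near its exact argument. Constants $\rho$ and $R$ as below therefore exist, although they depend on the chain.

**Theorem 2.** (Zhou and Fok.) *Assume (2.1). Let $\rho,R>0$ be such that, within maximum-norm distance $\rho$ of its exact argument, both components of each $f^{(n)}$ have all first partial derivatives bounded by $R/2$ in absolute value. For sufficiently small data errors $\delta D_j$, the errors in the computed rates satisfy*

$$
\|\delta\nu_n\|_\infty\le\sum_{j=1}^nR(1+R)^{n-j}\|\delta D_j\|_\infty,\qquad 1\le n\le N.
$$

**Proof.** Call the right side $b_n$, with $b_0=0$. Summing the identities $b_k-b_{k-1}=Rb_{k-1}+R\|\delta D_k\|_\infty$ gives

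$$
b_n=R\sum_{k<n}b_k+R\sum_{k\le n}\|\delta D_k\|_\infty. \tag{3.3}
$$

Take the data errors so small that every $b_k$ and $\|\delta D_k\|_\infty$ is less than $\rho$. Suppose that $\|\delta\nu_k\|_\infty\le b_k$ for all $k<n$. The perturbed argument of $f^{(n)}$ then lies within distance $\rho$ of the exact one. Each $\nu_k$ and $D_k$ has two components, so the mean value theorem bounds $\|\delta\nu_n\|_\infty$ by the right side of (3.3). The result follows by induction. $\square$

## 4. Examples

**Example 1. The first two sites.** A route in $\Gamma_2$ makes $j\ge0$ round trips $1\to2\to1$ and then steps to 0. With $x=(1-q_1)q_2$, its probability is $q_1x^j$ and its mean duration is $t_1+j(t_1+t_2)$. Equation (2.3) becomes

$$
\Pi^{(2)}=\frac{q_1}{1-x},\qquad M^{(2)}=t_1+(t_1+t_2)\frac{x}{1-x}.
$$

Both monotonicity properties used in lemma 1 are visible here. If $N\ge3$ and the four rates at sites 1 and 2 equal 1, then $\Pi^{(2)}=2/3$ and $M^{(2)}=5/6$. The system at site 2 is

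$$
\begin{bmatrix}1/3&-1/3\\-2/3&1/6\end{bmatrix}
\begin{bmatrix}\lambda_2\\ \mu_2\end{bmatrix}
=\begin{bmatrix}0\\-1/2\end{bmatrix},
$$

and its only solution is $\lambda_2=\mu_2=1$.

**Example 2. Non-exponential holding times.** Zhou and Fok close by asking what can be done without exponential kinetics. Keep the same jump chain, with $0<q_k<1$ for $k<N$ and $q_N=1$. Suppose that, given the sequence of sites, each holding time at $k$ has a law depending only on $k$, with finite mean $t_k$. Equation (2.3) and the proof of lemma 1 use only these means, so they apply unchanged. The exact data therefore determine every $q_k$ and $t_k$. By (2.3), they carry no further information about the holding time laws.

## 5. Conclusions

For a finite birth-death chain with positive rates, the uniqueness theorem of Zhou and Fok follows from two comparisons at each site. The probability of confinement fixes the step probabilities, and the conditional mean extinction time then fixes the mean holding time. Their linear systems are invertible on exact data because a singular system would produce a second admissible set of rates with the same data.

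The argument relies on a confined walker having only one way to leave its highest site, so it does not directly cover networks with branches or loops. Nor does it say how many trajectories are needed for a given accuracy, which requires an analysis of sampling error.
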